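# On the faces of cones having no finite duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex cone $K\subset\mathbb R^n$ has property (B) of Shapiro and Nemirovski if a linear conic problem over $K$ and its dual have the same value whenever both are feasible. Zălinescu disproved both implications of Shapiro's conjecture that (B) is equivalent to the polyhedrality of the nontrivial faces of $K$. We show that the faces do not determine (B) at all. For every $n\ge4$ there are two semialgebraic, facially exposed proper cones, only one of which has (B), whose primal and dual faces correspond under linear isomorphisms preserving complementarity. In the positive direction, let $K$ be a semialgebraic (or definable) proper cone whose extreme rays are exposed. Then (B) allows only finitely many exposed faces of dimension at least two. If the extreme rays of the dual cone are exposed too, then (B) holds if and only if $K$ is polyhedral or strictly convex. Finally, for semialgebraic proper cones in general, the dimensions of the constraint subspaces giving a finite positive gap can form any subset of $\{2,\dots,n-2\}$.

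**Key words:** Linear conic problems, duality gap, exposed faces, semialgebraic cones.

## 1 Introduction

Shapiro and Nemirovski [9] studied the absence of duality gaps as a property of the underlying cone. In the form used by Zălinescu [12], the problems are

(P) $\min\ \langle p,c\rangle$ s.t. $p\in a+M$, $p\in K$,

(D) $\max\ \langle a,y\rangle$ s.t. $y\in M^\perp$, $c-y\in K^+$,

where $K\subset\mathbb R^n$ is a closed convex cone with dual cone $K^+$, and $M$ is a linear subspace. The cone has *property (B)* if the values $v_P$ and $v_D$ coincide for all $M,a,c$ making both problems feasible. This is known to hold when $K$ is polyhedral, when $n\le3$, and when all nontrivial faces of $K$, or of $K^+$, are rays [9, 12].

Shapiro conjectured that (B) is equivalent to the polyhedrality of the nontrivial faces of $K$. Both implications are refuted in [12] by cones in $\mathbb R^4$, and [12, Problem 7] asks whether polyhedrality of the nontrivial faces of both $K$ and $K^+$ suffices. An affirmative answer is stated in the preprint [3], but it is incorrect (Example 6).

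Our purpose is to find out how far the faces govern (B). There are three main results.

* For definable proper cones such that $K$ and $K^+$ have only exposed extreme rays, (B) holds only in the two classical cases: $K$ is polyhedral or strictly convex. Exposedness for $K$ alone already gives a finiteness theorem (Theorem 4).
* For $n\ge4$, no condition on the facial structure of $K$ and $K^+$ characterizes (B), even among semialgebraic facially exposed cones (Theorem 7). The counterexamples of [12] exclude one such condition.
* A finite positive gap requires $2\le\dim M\le n-2$ by [12, Prop. 2]. For semialgebraic cones there is no other restriction on the set of dimensions that occur (Theorem 11).

All cones below are convex and contain $0$, but they need not be closed. A cone is *proper* if it is closed, pointed and has nonempty interior. From now on $K$ is proper. A face other than $\{0\}$ and $K$ is *nontrivial*, and a nontrivial face of dimension at least two is *large*. The cone is *strictly convex* if it has no large face, and *facially exposed* if all its faces are exposed. For nonzero $s\in K^+$ and $x\in K$ put
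$$F_s:=K\cap s^\perp,\qquad G_x:=K^+\cap x^\perp .$$
Every nontrivial face of $K$ is a face of some $F_s$. We write $|\cdot|$ for the Euclidean norm and refer to [7] for standard convex analysis.

*Definable* means definable in an o-minimal expansion of the real field; semialgebraic sets are an example. By $C^1$ cell decomposition, a definable set is a finite union of connected $C^1$ submanifolds [2, Ch. 7].

We shall need gaps for cones that are not dual to each other. Let $F,G$ be cones in two $d$-dimensional spaces in duality, with $G\subset F^+$. For a subspace $M$ and $a\in F$, $c\in G$, set
$$\gamma_{F,G}(M,a,c):=\inf\{\langle p,q\rangle\mid p\in(a+M)\cap F,\ q\in(c+M^\perp)\cap G\},$$
$$\Gamma(F,G):=\{\dim M\mid \gamma_{F,G}(M,a,c)>0\text{ for some }a\in F,\ c\in G\}.$$
We call the points $p,q$ in the infimum *feasible*. The infimum vanishes if $p=0$ or $q=0$ is feasible. Hence
$$\Gamma(F,G)\subset\{1,\dots,d-1\},\qquad \Gamma(G,F)=d-\Gamma(F,G).\tag{1}$$

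When (P) and (D) are feasible, one can arrange $a\in K$ and $c\in K^+$ without changing $v_P-v_D$. Substituting $q=c-y$ then gives $v_P-v_D=\gamma_{K,K^+}(M,a,c)$. Thus (B) says that $\Gamma(K):=\Gamma(K,K^+)$ is empty.

## 2 A necessary condition for no duality gap

Let $L$ be a closed cone with nonempty interior, $a\in L$ and $c\in L^+$. If $a+M$ meets $\operatorname{int}L$, then $\gamma_{L,L^+}(M,a,c)=0$ by Slater's theorem (see [12, Prop. 2(b)]). Otherwise separation gives
$$L^+\cap M^\perp\cap a^\perp\ne\{0\}.\tag{2}$$

**Lemma 1** *Let $F,G$ be cones in $d$-dimensional spaces in duality, with $G\subset F^+$.*

(a) *Let $L$ be a closed cone with $\operatorname{int}L\subset F\subset L$ and $G\subset L^+$, and let $a\in F$, $c\in G$. If $a+M$ meets $\operatorname{int}L$ and $c+L^+\subset G$, then $\gamma_{F,G}(M,a,c)=0$.*

(b) *If $F$ is not orthogonal to $G$ and $\operatorname{cl}F\ne G^+$, then $d\ge2$ and $\Gamma(F,G)=\{1,\dots,d-1\}$.*

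*Proof.* (a) Fix $p_0\in(a+M)\cap\operatorname{int}L$. If $p,q$ are feasible for $(L,L^+)$ and $0<\varepsilon<1$, then $(1-\varepsilon)p+\varepsilon p_0$ and $(1-\varepsilon)q+\varepsilon c$ are feasible for $(F,G)$. Let $\varepsilon\to0$ and apply Slater's theorem.

(b) Choose $a\in F$, $c\in G$ with $\langle a,c\rangle>0$. Choose also $z\in G^+\setminus\operatorname{cl}F$ and $w\in F^+$ with $\langle z,w\rangle<0$. The quadratic $t\mapsto\langle a-tz,c-tw\rangle$ has a positive root, so after scaling $z$ and $w$ we have $\langle a-z,c-w\rangle=0$. Here $a\ne z$, and $c\ne w$ because $\langle z,c\rangle\ge0$.

Therefore $d\ge2$, and there are subspaces $M$ of every dimension from $1$ to $d-1$ with $a-z\in M$ and $c-w\in M^\perp$. Feasible points satisfy $\langle p-z,q-w\rangle=0$, whence
$$\langle p,q\rangle=\langle p,w\rangle+\langle z,q\rangle-\langle z,w\rangle\ge-\langle z,w\rangle>0.\qquad\square$$

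Let $x\in K$ and $s\in K^+$ be nonzero and orthogonal. The spaces $s^\perp/\mathbb Rx$ and $x^\perp/\mathbb Rs$ are in duality and have dimension $n-2$. The images $\bar F$ of $F_s$ and $\bar G$ of $G_x$ in these spaces form the *reduced pair* at $(x,s)$. We call $(x,s)$ *critical* if $F_s$ is not orthogonal to $G_x$. In that case both faces are large, since $x\perp G_x$ and $s\perp F_s$.

The next proposition amounts to one step of facial reduction [1] on each side; compare [12, Sect. 2]. The connection between gaps and the failure of strict complementarity for recession directions is due to Tunçel and Wolkowicz [10].

**Proposition 2** *The set $\Gamma(K)$ is the union of the sets $1+\Gamma(\bar F,\bar G)$ over all critical pairs $(x,s)$.*

*Proof.* Let $(x,s)$ be critical and suppose that
$$\mathbb Rx\subset M\subset s^\perp,\qquad a\in F_s,\qquad c\in G_x.\tag{3}$$
The annihilator of $\bar M:=M/\mathbb Rx$ is $M^\perp/\mathbb Rs$. The feasible sets for $(M,a,c)$ lie in $F_s$ and $G_x$. The quotient maps send them onto the feasible sets for $(\bar M,\bar a,\bar c)$ and preserve the pairing. So
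$$\gamma_{K,K^+}(M,a,c)=\gamma_{\bar F,\bar G}(\bar M,\bar a,\bar c).$$
All data for the reduced pair arise in this way, which proves one inclusion.

Conversely, let $\gamma_{K,K^+}(M,a,c)>0$. Slater's condition fails on both sides, so (2) provides nonzero vectors $s\in K^+\cap M^\perp\cap a^\perp$ and $x\in K\cap M\cap c^\perp$. Then (3) holds, and $(x,s)$ is critical because $\langle a,c\rangle>0$. $\square$

In particular, strictly convex cones have (B). Consider now the condition

(T) $\quad\operatorname{cl}(F_s+\mathbb Rx)=G_x^+\cap s^\perp$ for every critical pair $(x,s)$.

It is related to the tangential exposure of Roshchina and Tunçel [8]. In terms of reduced pairs it reads $\operatorname{cl}\bar F=\bar G^+$. By the bipolar theorem, it holds for $K$ if and only if it holds for $K^+$. Since $s\in G_x$, it implies
$$G_x^\perp\subset\operatorname{span}F_s\quad\text{for every critical pair }(x,s).\tag{4}$$
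Lemma 1(b) and Proposition 2 give the following.

**Corollary 3** *If (T) fails, then $n\ge4$ and $\Gamma(K)=\{2,\dots,n-2\}$. In particular, (B) implies (T).* $\square$

## 3 Property (B) for cones with exposed extreme rays

Inclusion (4) acts as a differential equation which prevents large faces from moving.

**Theorem 4** *Let $K\subset\mathbb R^n$ be a definable proper cone whose extreme rays are exposed.*

(a) *If $K$ has (B), then it has only finitely many exposed faces of dimension at least two.*

(b) *If the extreme rays of $K^+$ are also exposed, then $K$ has (B) if and only if it is polyhedral or strictly convex.*

*Whenever (a) or (b) excludes property (B), one has $\Gamma(K)=\{2,\dots,n-2\}$.*

*Proof.* Polyhedral cones and strictly convex cones have (B). By Corollary 3, it suffices to derive from (T) the finiteness in (a) and the alternative in (b). So assume (T).

We first note that
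$$(x,s)\text{ is critical whenever }F_s\text{ is large and }\mathbb R_+x\text{ is an extreme ray of }F_s.\tag{5}$$
Indeed, this ray is extreme in $K$. A vector exposing it belongs to $G_x$ and is not orthogonal to $F_s$. (A similar observation is used in [4, Prop. 4.1].)

(a) Fix $k$ with $2\le k\le n-1$. Let $W$ be the set of tuples $(s,x_1,\dots,x_k)$ such that $s\in K^+\setminus\{0\}$, each $x_i$ generates an extreme ray of $F_s$, and $x_1,\dots,x_k$ is a basis of $\operatorname{span}F_s$. Every exposed face of dimension $k$ is represented in $W$. The set $W$ is definable, hence a finite union of connected $C^1$ manifolds. It is therefore enough to show that $F_{s(t)}$ is constant along each $C^1$ curve $t\mapsto(s(t),x_1(t),\dots,x_k(t))$ in $W$ defined on an open interval.

Fix $t_0$, $i$ and $q\in G_{x_i(t_0)}$. The function $t\mapsto\langle x_i(t),q\rangle$ is nonnegative and vanishes at $t_0$, so its derivative vanishes there. By (4) and (5),
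$$x_i'(t_0)\in G_{x_i(t_0)}^\perp\subset\operatorname{span}\{x_1(t_0),\dots,x_k(t_0)\}.$$
Thus the matrix $X(t)$ with columns $x_i(t)$ satisfies $X'=X\Lambda$, where $\Lambda=(X^\top X)^{-1}X^\top X'$ is continuous. By uniqueness for linear differential equations, $y^\top X(t_0)=0$ implies $y^\top X(t)=0$ for all $t$. So the range of $X(t)$ is constant, and so is its intersection $F_{s(t)}$ with $K$.

(b) Assume that $K$ is not strictly convex. We show that it is polyhedral. Both (5) and the finiteness just proved apply to $K^+$ as well.

Let $F_s$ be large and let $\mathbb R_+x$ be one of its extreme rays. By (5), $G_x$ is a large exposed face of $K^+$, and there are finitely many of these. Since the ray is exposed, it is recovered from $G_x$ as $K\cap G_x^\perp$. Hence $F_s$ has finitely many extreme rays and is polyhedral. By symmetry, the large exposed faces of $K^+$ are polyhedral too.

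Let $s_1,\dots,s_r$ generate the extreme rays of all the large exposed faces of $K^+$. The preceding paragraph shows that $1\le r<\infty$. Put
$$L:=\{y\mid\langle y,s_j\rangle\ge0,\ j=1,\dots,r\}\supset K .$$
Fix $s=s_j$. By (5) for $K^+$, the face $F_s$ is large, hence polyhedral. For each of its extreme rays $\mathbb R_+x$, the face $G_x$ is large and so is generated by some of $s_1,\dots,s_r$. Using (T), we obtain
$$L\cap s^\perp\subset G_x^+\cap s^\perp=F_s+\mathbb Rx .$$

The intersection of the cones $F_s+\mathbb Rx$ over these extreme rays equals $F_s$. Indeed, they lie in $\operatorname{span}F_s$, each facet of $F_s$ contains an extreme ray $\mathbb R_+x$, and the inequality defining that facet remains valid on $F_s+\mathbb Rx$.

Consequently $L\cap s_j^\perp\subset K$ for every $j$. So $K$ contains the boundary of $L$ and its lineality space. It follows that $L$ is pointed, and that it is generated by extreme rays which lie in $K$. Hence $K=L$. $\square$

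Part (a) applies to all proper hyperbolicity cones, including the spectrahedral ones, because they are semialgebraic and facially exposed [6]. Under the hypotheses of (b), the "only if" part of Shapiro's conjecture is true.

**Remark 5** None of the hypotheses can simply be omitted. The cone over the lens formed by two overlapping balls in $\mathbb R^3$ is strictly convex. Its dual has (B) and a continuum of two-dimensional exposed faces, so (a) needs exposed rays. The cone $K_1$ of Theorem 7 shows that (b) needs the hypothesis on $K^+$.

To see that (b) needs definability, let $n\ge3$. Take unit vectors $p_k\to e$ in $\mathbb R^{n-1}$, with $p_k\neq e$, such that every unit vector orthogonal to $e$ is a cluster point of $(p_k-e)/|p_k-e|$. Let $K$ be generated by $(e,1)$ and the $(p_k,1)$; planar bodies of a similar kind appear in [11]. The extreme rays of $K$ are exposed and form a countably infinite set, so $K$ is neither polyhedral nor strictly convex.

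The vectors $(e,1)$ and $(-e,1)$ expose each other's rays. Near a boundary point $s$ outside $\mathbb R_+(-e,1)$, the cone $K^+$ is defined by finitely many inequalities, so $K^++\mathbb Rs$ is polyhedral and equals $F_s^+$. Hence all extreme rays of $K^+$ are exposed, and the reduced pair at any critical pair consists of mutually dual polyhedral cones. By Proposition 2, $K$ has (B).

## 4 Counter-examples to facial characterizations of (B)

We begin with a negative answer to [12, Problem 7].

**Example 6** For $n\ge4$ let
$$K:=\{(\xi,z,t)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R\mid(\|\xi\|_1^2+|z|^2)^{1/2}\le t\}.$$
The dual is obtained by replacing $\|\cdot\|_1$ with $\|\cdot\|_\infty$. On a segment in the boundary of either section $t=1$, the vector $z$ is constant, by strict convexity of $|z|^2$. Thus every proper face of either section is a point or lies in the boundary of a square. All nontrivial faces of $K$ and $K^+$ therefore have dimension at most two, and are polyhedral.

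Take
$$x=(1,0,0,1),\quad a=(0,1,0,1),\quad s=(-1,-1,0,1),\quad c=(-1,1,0,1).$$
Then $x,a\in F_s$, $c\in G_x$ and $\langle a,c\rangle=2$. So $(x,s)$ is critical, and its reduced pair consists of two rays in dimension $n-2\ge2$. Hence (T) fails and $\Gamma(K)=\{2,\dots,n-2\}$.

For $n=4$ the gap can be checked directly. Let $M=\operatorname{span}\{x,(0,1,1,1)\}$, so that $M^\perp=\operatorname{span}\{s,(0,1,-1,0)\}$. The points of $a+M$ and $c+M^\perp$ are, respectively,
$$(\alpha,\,1+\beta,\,\beta,\,1+\alpha+\beta),\qquad(-1-\alpha,\,1-\alpha+\beta,\,-\beta,\,1+\alpha).$$
Membership in $K$, respectively $K^+$, forces $\beta=0$. This gives $v_P=2$ and $v_D=0$.

This four-dimensional cone is the one proposed in [3, Sect. 5] as an example having (B), and it contradicts [3, Th. 5]. The proof of [3, Th. 2] applies the formula $(C\cap M)^+=\operatorname{cl}(C^++M^\perp)$ to a cone $C$ of feasible directions, which need not be closed.

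We now treat all conditions on faces at once. Call proper cones $K,L$ *facially equivalent* if there are homeomorphisms
$$\varphi:\operatorname{bd}K\to\operatorname{bd}L,\qquad\psi:\operatorname{bd}K^+\to\operatorname{bd}L^+$$
which induce bijections between the nontrivial faces, are linear on each such face, and satisfy
$$\langle x,s\rangle=0\iff\langle\varphi(x),\psi(s)\rangle=0 .$$
This preserves both face lattices, the linear isomorphism type of every nontrivial face, exposedness, and conjugacy of faces.

Reduced pairs will be computed as follows. Let $d=n-2$, and suppose that $\{(u,t)\mid(u,t,1)\in K\}$ agrees near $(u_0,f(u_0))$ with the epigraph of a convex function $f$ which is finite near $u_0\in\mathbb R^d$. Let $\ell\le f$ be affine with $\ell(u_0)=f(u_0)$. Put $x=(u_0,f(u_0),1)$, and let $s$ be the linear form with value $t-\ell(u)$ at $(u,t,1)$. Then, up to isomorphisms preserving the pairing,
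$$\bar F=\mathbb R_+(\{f=\ell\}-u_0),\qquad\bar G=\mathbb R_+(\nabla\ell-\partial f(u_0)).\tag{6}$$
Indeed, a linear change of variables reduces this to $u_0=0$ and $\ell=0$. Then $x=(0,0,1)$, $s=(0,1,0)$ and $G_x=\mathbb R_+\{(-v,1,0)\mid v\in\partial f(0)\}$, and both quotient maps are given by the first component.

Our constructions homogenize the epigraph of a support function plus a function vanishing on a given convex set. Ma and Sun [4, Sect. 3] use this device to prescribe the dimensions of primal and dual faces.

**Theorem 7** *For every $n\ge4$ there are semialgebraic, facially exposed proper cones $K_\lambda\subset\mathbb R^n$, $\lambda\ge1$, all facially equivalent to one another, such that $K_1$ has (B), while $\Gamma(K_\lambda)=\{2,\dots,n-2\}$ for every $\lambda>1$.*

*Proof.* *Step 1: the functions.* Write $u=(u_1,u')\in\mathbb R^d$, where $d=n-2$, and put
$$g(u):=|u|/\sqrt2+|u|^2-u_1,\qquad A:=\{g\le0\}.$$
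Then $A$ is a strictly convex compact body, $0\in\operatorname{bd}A$, and $\mathbb R_+A=\{0\}\cup\{|u'|<u_1\}$. Let $T_\lambda u:=(\lambda u_1,u')$ and $E_\lambda:=-T_\lambda A$. For $\lambda\ge1$ we have
$$\langle u,v\rangle<0\quad\text{for }u\in A\setminus\{0\},\ v\in E_\lambda\setminus\{0\}.\tag{7}$$

Define $h:=0$ on $A$ and $h:=g\cdot(g+|u|^2)$ outside $A$. Outside $A$, derivatives along a unit vector $e$ satisfy $g''\ge2$, and hence
$$h''\ge2g'^2+4g'\langle u,e\rangle+2|u|^2+6g\ge2(g'+\langle u,e\rangle)^2+6g>0 .$$
Since $h$ is continuous, nonnegative and zero on the convex set $A$, it is convex on every line. It is affine on no nondegenerate segment leaving $A$.

Outside $A$ the gradient of $h$ is
$$\nu(u):=(2g(u)+|u|^2)\nabla g(u)+2g(u)u .$$
With $\nu(0):=0$, this formula defines a continuous map on $\mathbb R^d$, which is nonzero on $\operatorname{bd}A\setminus\{0\}$. Also $h(u)=O(|u|^2)$ near $0$.

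Let $\sigma_\lambda$ be the support function of $E_\lambda$. It is differentiable away from $0$, because $E_\lambda$ is strictly convex. Set $f_\lambda:=h+\sigma_\lambda$. By (7), $f_\lambda$ is nonnegative, vanishes exactly on $A$, and
$$\partial f_\lambda(u)=\begin{cases}\{0\}&u\in\operatorname{int}A,\\ [0,1]\,\nu(u)&u\in\operatorname{bd}A\setminus\{0\},\\ E_\lambda&u=0,\\ \{\nabla\sigma_\lambda(u)+\nu(u)\}&u\notin A.\end{cases}\tag{8}$$
The function $f_\lambda$ is finite and has superlinear growth, so the same holds for its conjugate $f_\lambda^*$. Moreover $f_\lambda^*\ge0$, with equality on $E_\lambda$. Finally,
$$\text{each }v\ne0\text{ is a subgradient of }f_\lambda\text{ at exactly one point.}\tag{9}$$
Existence follows from superlinear growth. If $v$ is a subgradient at two points, then $f_\lambda$, and hence $h$, is affine between them. Their midpoint then lies in $\operatorname{int}A$ and has subgradient $v$, so $v=0$.

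*Step 2: the cones.* The following are mutually dual semialgebraic proper cones:
$$K_\lambda:=\mathbb R_+\{(u,t,1)\mid t\ge f_\lambda(u)\}\cup\mathbb R_+(0,1,0),$$
$$K_\lambda^+=\mathbb R_+\{(-v,1,t)\mid t\ge f_\lambda^*(v)\}\cup\mathbb R_+(0,0,1).$$
Up to positive factors, their nonzero orthogonal pairs are $((0,1,0),(0,0,1))$ and
$$\big((u,f_\lambda(u),1),\ (-v,1,f_\lambda^*(v))\big),\qquad v\in\partial f_\lambda(u).\tag{10}$$
By (9), the only large exposed face of $K_\lambda$ is $F:=\mathbb R_+(A\times\{0\}\times\{1\})$. Its nontrivial faces are the rays over $\operatorname{bd}A$. Each is exposed in $K_\lambda$, by (9) and the existence of a nonzero subgradient in (8). So $K_\lambda$ is facially exposed.

*Step 3: the gaps.* By (8) and (9), a critical pair is, up to positive factors, $x=(u,0,1)$, $s=(0,1,0)$ with $u\in\operatorname{bd}A$. If $u\ne0$, then (6) gives
$$\bar F=\{0\}\cup\{w\mid\langle w,\nabla g(u)\rangle<0\},\qquad\bar G=-\mathbb R_+\nabla g(u),$$
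and $\Gamma(\bar F,\bar G)=\emptyset$ by Lemma 1(a). For $u=0$ the pair is critical, with
$$\bar F=\{0\}\cup\{|w'|<w_1\},\qquad\bar G=\{0\}\cup\{\lambda|w'|<w_1\}.\tag{11}$$
If $\lambda=1$, Lemma 1(a) applied to the self-dual Lorentz cone gives $\Gamma(\bar F,\bar G)=\emptyset$. If $\lambda>1$, then $\operatorname{cl}\bar F\ne\bar G^+$. The assertions about gaps follow from Proposition 2 and Corollary 3.

*Step 4: facial equivalence.* We parametrize the graphs of all the $\partial f_\lambda$ by the same closed set
$$Z:=\{(z,\theta)\in\mathbb R^d\times[0,1]\mid\theta=0\text{ if }z\in\operatorname{int}A,\ \ \theta=1\text{ if }z\notin A\}.$$
Let $H_\lambda z:=z$ for $z_1\ge0$ and $H_\lambda z:=T_\lambda z$ for $z_1\le0$. This homeomorphism fixes $A$ pointwise and maps $E_1$ linearly onto $E_\lambda$. With $\Pi_\lambda$ the metric projection onto $E_\lambda$, define on $Z$
$$u_\lambda:=H_\lambda z-\Pi_\lambda H_\lambda z,\qquad v_\lambda:=\Pi_\lambda H_\lambda z+\theta\,\nu(u_\lambda).$$

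The map $y\mapsto(y-\Pi_\lambda y,\Pi_\lambda y)$ is a bijection of $\mathbb R^d$ onto the graph of $\partial\sigma_\lambda$ (Minty's parametrization [5]). Together with (7), this shows that
$$(u_\lambda,v_\lambda)=(z,\theta\nu(z))\ \text{ for }z\in A,\qquad(u_\lambda,v_\lambda)=(0,T_\lambda z)\ \text{ for }z\in E_1.\tag{12}$$
It also shows that $z\mapsto u_\lambda$ is a bijection from the complement of $A\cup E_1$ onto the complement of $A$. By (8), the continuous map $(u_\lambda,v_\lambda)$ sends $Z$ onto the graph of $\partial f_\lambda$.

The fibres of $u_\lambda$ and $v_\lambda$ do not depend on $\lambda$. Indeed, $u_\lambda$ takes the same value at $(z,\theta)$ and $(\tilde z,\tilde\theta)$ exactly when $z=\tilde z$ or $z,\tilde z\in E_1$. The map $v_\lambda$ vanishes exactly on $(A\times\{0\})\cup(\{0\}\times[0,1])$, and it is injective elsewhere by (9) and (12).

Now put
$$x_\lambda:=\frac{(u_\lambda,f_\lambda(u_\lambda),1)}{1+f_\lambda(u_\lambda)},\qquad s_\lambda:=\frac{(-v_\lambda,1,f_\lambda^*(v_\lambda))}{1+f_\lambda^*(v_\lambda)}.$$
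As $|z|\to\infty$ we have $|u_\lambda|\to\infty$, and also $|v_\lambda|\to\infty$ because $\partial f_\lambda^*$ is bounded on bounded sets. By superlinear growth, $x_\lambda$ and $s_\lambda$ extend continuously to the compact space $Z\cup\{\infty\}$, with values $(0,1,0)$ and $(0,0,1)$ at $\infty$. Their images are the relative boundaries of the bases of $K_\lambda$ and $K_\lambda^+$ on which the last two coordinates sum to one.

Since the fibres are independent of $\lambda$, the rules $\varphi\circ x_1=x_\lambda$ and $\psi\circ s_1=s_\lambda$ define homeomorphisms of these boundaries. Extend them by positive homogeneity. By (10), the normalized orthogonal pairs are exactly the values of $(x_\lambda,s_\lambda)$. So orthogonality is preserved in both directions, and exposed faces correspond.

It remains to check linearity on the large exposed faces, which we read off from (12). The map $\varphi$ is the identity on $F$. For $u\in\operatorname{bd}A\setminus\{0\}$, the map $\psi$ is the identity on $G_{(u,0,1)}$, because $f_\lambda^*(\theta\nu(u))=\theta\langle u,\nu(u)\rangle$ does not depend on $\lambda$. On $G_{(0,0,1)}$ it is $(w,t,0)\mapsto(T_\lambda w,t,0)$. By (8) there are no other large exposed faces. Every nontrivial face is a face of a nontrivial exposed face, so the proof is complete. $\square$

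**Remark 8** It is asked in [3, Sect. 6] whether (B) forces one of the two optimal values to be attained. The cone $K_1$ shows that it does not. In (11) with $\lambda=1$, take $\bar a=\bar c=e_1$ and $\bar M=\mathbb R(e_1+e_2)$. Both feasible sets omit $0$, so they are relatively open in $\bar a+\bar M$ and $\bar c+\bar M^\perp$. The objectives are nonconstant on these affine spaces, so neither value is attained. The same holds for the data lifted as in (3).

## 5 Cones with gaps in prescribed dimensions

In all the examples so far, $\Gamma(K)$ is empty or as large as possible. We now realize every other possibility. Call a pair $(F,G)$ of nonzero semialgebraic cones in $\mathbb R^d$ *strictly positive* if $\langle p,q\rangle>0$ for all nonzero $p\in F$ and $q\in G$.

**Lemma 9** *Every semialgebraic cone has the form $\mathbb R_+A$, where $A$ is compact, convex, semialgebraic and contains $0$.*

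*Proof.* Write the intersection of the cone with the unit sphere as a finite union of locally closed semialgebraic sets $S_j$. The function
$$\rho_j(e):=\min\{1,\operatorname{dist}(e,\operatorname{cl}S_j\setminus S_j)\},\qquad \operatorname{dist}(e,\emptyset):=\infty,$$
is continuous on $\operatorname{cl}S_j$ and positive exactly on $S_j$. Take for $A$ the convex hull of $0$ and the compact sets $\{\rho_j(e)e\mid e\in\operatorname{cl}S_j\}$. $\square$

**Lemma 10** *For $1\le k\le d-1$ there is a strictly positive pair $(F,G)$ in $\mathbb R^d$ with $\Gamma(F,G)=\{k\}$.*

*Proof.* For $d=2$ take $F=G=\mathbb R_+e_1$ and use Lemma 1(b). We show that any strictly positive pair in $\mathbb R^d$ yields one in $\mathbb R^{d+1}$ with the same set $\Gamma$. This passes from $(d,k)$ to $(d+1,k)$. Exchanging the two cones before and after the construction passes to $(d+1,k+1)$, by (1). These two steps reach all the required cases.

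Write $G=\mathbb R_+E$ as in Lemma 9. The cone $\hat G:=\mathbb R_+(E\times\{1\})$ is closed and pointed, and contains $e:=(0,1)$. Put
$$L:=\hat G^+,\qquad F':=(F\times\{0\})\cup\operatorname{int}L,\qquad G':=\{0\}\cup(\hat G\setminus\mathbb R_+e).$$
The set $F'$ is a convex cone because $F\times\{0\}\subset L$. Strict positivity makes $G$ pointed, so $c+\hat G\subset G'$ for every nonzero $c\in G'$. In particular $G'$ is a convex cone. The pair $(F',G')$ is strictly positive.

We have $F'\cap e^\perp=F\times\{0\}$, and $G'$ projects onto $G$. Hence
$$\gamma_{F',G'}\big(N\times\{0\},(a_0,0),(c_0,r)\big)=\gamma_{F,G}(N,a_0,c_0)\tag{13}$$
for all subspaces $N\subset\mathbb R^d$, all $a_0\in F$ and all $(c_0,r)\in G'$.

Conversely, let $\gamma_{F',G'}(M,a,c)>0$. Then $a,c\ne0$, and $a+M$ misses $\operatorname{int}L$ by Lemma 1(a). So $a\in F\times\{0\}$, and (2) gives a nonzero $w\in\hat G$ orthogonal to $a$ and $M$. Strict positivity forces $w\in\mathbb R_+e$. Thus the data have the form in (13), and $\Gamma(F',G')=\Gamma(F,G)$. $\square$

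**Theorem 11** *For every $n\ge4$ and every $S\subset\{2,\dots,n-2\}$ there is a semialgebraic proper cone $K\subset\mathbb R^n$ with $\Gamma(K)=S$.*

*Proof.* For $S=\emptyset$ take the Lorentz cone. Otherwise let $d=n-2$. For each $i\in S$, Lemmas 9 and 10 give compact convex semialgebraic sets $A_i,E_i\subset\mathbb R^d$ containing $0$ such that $(\mathbb R_+A_i,\mathbb R_+E_i)$ is strictly positive and
$$\Gamma(\mathbb R_+A_i,\mathbb R_+E_i)=\{i-1\}.$$
Choose distinct points $u_i\in\mathbb R^d$ with $|u_i|<1/2$. For $\varepsilon>0$ and $|u|<2$ define
$$\ell_i(u):=2\langle u,u_i\rangle-|u_i|^2,\qquad h_i(u):=\frac{\operatorname{dist}(u,u_i+\varepsilon A_i)^2}{4-|u|^2},$$
$$f_i(u):=\ell_i(u)+\varepsilon h_i(u)+\varepsilon\max_{v\in E_i}\langle u_i-u,v\rangle .$$

The function $\rho^2/\tau$ is convex on $\rho\ge0$, $\tau>0$. It is nondecreasing in $\rho$, and strictly decreasing in $\tau$ when $\rho>0$. Since $4-|u|^2$ is strictly concave, $h_i$ is convex, and its midpoint inequality for two distinct points is strict unless both lie in $u_i+\varepsilon A_i$. On that set $h_i$ has gradient zero. Moreover $f_i\ge\ell_i$, with equality exactly on $u_i+\varepsilon A_i$.

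Set
$$C:=\{(u,t)\mid|u|^2+t^2\le1,\ t\ge f_i(u)\ \forall i\in S\},\qquad K:=\mathbb R_+(C\times\{1\}),$$
$$C_i:=\{(u,\ell_i(u))\mid u\in u_i+\varepsilon A_i\}.$$
We have $|u_i|^2+|u_i|^4<1$ and $\ell_i(u_i)-\ell_j(u_i)=|u_i-u_j|^2>0$ for $j\ne i$. So we can fix $\varepsilon$ so small that, on each $C_i$, all constraints other than $t\ge f_i(u)$ hold strictly. Then the $C_i$ are disjoint compact subsets of $C$, and $C$ agrees with the epigraph of $f_i$ near $C_i$. In particular $K$ is a semialgebraic proper cone.

Consider a nondegenerate segment in $\operatorname{bd}C$. Its midpoint is interior to the unit ball, so it satisfies $t=f_i(u)$ for some $i$. The nonnegative concave function $t-f_i(u)$ then vanishes on the whole segment. Thus $f_i$, and with it $h_i$, is affine on the projected segment, and the segment lies in $C_i$. By connectedness, every large face of $K$ is contained in one of the cones $\mathbb R_+(C_i\times\{1\})$.

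Let $x_i:=(u_i,\ell_i(u_i),1)$, and let $s_i$ be the linear form with value $t-\ell_i(u)$ at $(u,t,1)$. Then $F_{s_i}=\mathbb R_+(C_i\times\{1\})$. For $u\in u_i+\varepsilon A_i$ with $u\ne u_i$, strict positivity shows that the maximum in the definition of $f_i$ is attained only at $v=0$. Hence $\partial f_i(u)=\{\nabla\ell_i\}$, and so
$$G_p=\mathbb R_+s_i\quad\text{for all }p\in F_{s_i}\setminus\mathbb R_+x_i.\tag{14}$$

Let $(x,s)$ be critical. The large face $F_s$ lies in some $F_{s_i}$ and contains a point outside $\mathbb R_+x_i$, so $s\in\mathbb R_+s_i$ by (14). Since $G_x$ is large, (14) also gives $x\in\mathbb R_+x_i$. Conversely, by (6) the reduced pair at $(x_i,s_i)$ is $(\mathbb R_+A_i,\mathbb R_+E_i)$, so $(x_i,s_i)$ is critical. Proposition 2 now gives $\Gamma(K)=S$. $\square$

Under the hypotheses of Theorem 4(b), only the empty set and the full set occur as $\Gamma(K)$. We leave the intermediate case open.

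**Problem 12** Which subsets of $\{2,\dots,n-2\}$ occur as $\Gamma(K)$ when $K$ is semialgebraic and facially exposed, or when $K$ is a hyperbolicity cone?
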